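# Randomized Singular Value Decomposition with Normed Gaussian Test Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real counterpart of a quaternion Gaussian matrix has dependent entries, yet $u^T\Omega v$ is standard normal for all real unit vectors $u,v$. We call a centered Gaussian matrix with this property *normed*, and ask whether the property alone makes it a good test matrix for the randomized SVD of an arbitrary real matrix. The answer is affirmative. With no further assumption on the covariance, normed Gaussian matrices obey the Marchenko–Pastur law and have the same asymptotic extreme singular values as matrices with independent entries. For target rank $k$ and oversampling $p\ge\varepsilon k$, the mean squared Frobenius error is at most $1+(1+o(1))k/p$ times the optimal one, for every input matrix. No test matrix has a better constant. Average and deviation bounds are also given for the spectral error. For the real counterpart itself, a factor $1+O(k/p)$ holds for all $p\ge4$.

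**Keywords:** randomized SVD; real counterpart; correlated Gaussian matrix; Marchenko–Pastur law; error analysis.

## 1 Introduction

The randomized SVD compresses a matrix $M$ to $M\Omega$, where the test matrix $\Omega$ has $\ell=k+p$ columns. When $\Omega$ has independent standard normal entries, Halko, Martinsson and Tropp [10] bound the mean squared Frobenius error by $1+k/(p-1)$ times that of the best rank-$k$ approximation. Liu, Ling and Jia [14] extended the method to quaternion matrices. One obstacle they single out is that the real counterpart $\Upsilon_{\bf\Omega}$ of a quaternion Gaussian matrix has dependent blocks. They use it only on quaternion inputs, as does the later work [5].

The real counterpart is also attractive as a test matrix for real inputs with no quaternion structure. It needs a quarter of the usual random numbers and half of the usual multiplications. Moreover, no single bilinear form distinguishes it from a matrix with independent entries. This suggests the question studied here: *is every Gaussian matrix whose bilinear forms have the standard law as good a test matrix as the standard one?*

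Existing results do not settle the question. Epperly and Webber [8] proved that rotation-invariant test matrices are minimax optimal, and observed experimentally that several others behave alike. Precise error formulas are known for independent sub-Gaussian entries under a stable rank condition [7], and Yang [19] characterized the sketches that match the Gaussian error on typical inputs. The subspace injection theory of Camaño, Epperly, Meyer and Tropp [4] allows dependence and arbitrary inputs, but loses a constant factor. Bandeira, Boedihardjo and van Handel [1] determine the spectrum of a correlated Gaussian matrix when the covariance of its entries has small norm. Three difficulties remain.

- The covariance of a normed $n\times n$ matrix can have norm $n$, so the hypothesis of [1] can fail.
- The blocks $V_1^T\Omega$ and $V_2^T\Omega$ associated with the leading and trailing singular vectors are dependent. The conditioning argument of [10, 14] is therefore unavailable.
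- There is no Wishart density from which to compute moments of the pseudoinverse.

We resolve the first by showing that a normed matrix cannot have too many large covariance eigenvalues. The proof uses a cancellation among three independent copies. For the other two, we replace independence by exact integration-by-parts identities.

Section 2 introduces normed matrices, and Section 3 states the algorithm. Section 4 contains the main results and their proofs. Section 5 gives two exact examples.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle U,V\rangle={\rm tr}(U^TV)$, without conjugation for complex matrices. The letter $c$ denotes an absolute constant, and $c_\varepsilon$ a constant depending only on $\varepsilon$. Both may change from line to line.

## 2 Preliminaries

### 2.1 Real counterparts and normed Gaussian matrices

For ${\bf Q}=Q_0+Q_1{\bf i}+Q_2{\bf j}+Q_3{\bf k}$, put
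$$
\Upsilon_{\bf Q}=\begin{bmatrix}Q_0&-Q_1&-Q_2&-Q_3\\Q_1&Q_0&-Q_3&Q_2\\Q_2&Q_3&Q_0&-Q_1\\Q_3&-Q_2&Q_1&Q_0\end{bmatrix},\qquad
{\bf Q}_{\rm c}=\begin{bmatrix}Q_0\\Q_1\\Q_2\\Q_3\end{bmatrix}.
$$
Then $\Upsilon_{\bf Q}{\bf v}_{\rm c}=({\bf Qv})_{\rm c}$ and $\Upsilon_{\bf Q}^T=\Upsilon_{{\bf Q}^*}$. A quaternion matrix is *Gaussian* if its four parts have independent $N(0,1)$ entries.

**Definition 2.1.** A real $r\times s$ matrix $G$ with centered jointly Gaussian entries is *normed* if ${\sf E}(u^TGv)^2=\|u\|^2\|v\|^2$ for all $u,v$.

Equivalently, $Gv\sim N(0,I_r)$ for every unit vector $v$. Since the modulus is multiplicative, real counterparts of complex, quaternion and octonion Gaussian matrices are normed. In general, write $G=\sum_tg_tK_t$ with independent $g_t\sim N(0,1)$. The definition becomes the sum-of-squares formula
$$\sum_t(u^TK_tv)^2=\|u\|^2\|v\|^2,$$
so normed Gaussian matrices correspond to normed bilinear maps [16].

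The class is closed under transposition and under $G\mapsto U^TGV$ when $U,V$ have orthonormal columns. It also contains $\sqrt\theta\,G+\sqrt{1-\theta}\,G'$ for independent members $G,G'$.

Let $C_{ai,bj}={\sf E}\,G_{ai}G_{bj}$, regarded as a positive semidefinite operator on $\mathbb R^{r\times s}$. Put $\langle U,V\rangle_C=\langle U,CV\rangle$, with seminorm $\|\cdot\|_C$. Define the partial transpose by $(H^\Gamma)_{ai,bj}=H_{aj,bi}$. It preserves symmetry and the Frobenius inner product. Polarization of Definition 2.1 gives
$$C^\Gamma=2I-C.\tag{2.1}$$
Hence, for symmetric $P$ of the appropriate size and arbitrary $U,V$,
$${\sf E}\,G^TPG=({\rm tr}P)I,\qquad{\sf E}\,GPG^T=({\rm tr}P)I,\qquad{\sf E}\,{\rm tr}(GU^TGV^T)=2\langle U,V\rangle-\langle U,V\rangle_C.\tag{2.2}$$
We also have
$$\|uv^T\|_C=\|u\|\|v\|,\qquad{\rm tr}\,C=rs,\qquad\|C\|\le\min(r,s).\tag{2.3}$$
The last bound follows from the first by expanding a matrix in its SVD.

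Finally, $\|\sum_tg_tK_t\|\le\|g\|$. Each singular value of $G$ is thus a $1$-Lipschitz function of $g$. By Gaussian concentration, it exceeds its median by $t$ with probability at most $e^{-t^2/2}$, and the same holds for the lower tail.

### 2.2 Real randomized SVD

Let $M\in\mathbb R^{m\times n}$ have the SVD $M=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $\Sigma_1$ contains the $k$ largest singular values. Write $\sigma_j$ for the singular values and $v_j$ for the right singular vectors, and put $\tau_k=\|\Sigma_2\|_F$.

Let $p\ge2$ and $m\ge n\ge\ell$. For *any* full-rank random test matrix, with $Q$ an orthonormal basis for the range of $M\Omega$, it is proved in [8, Theorem 3.3] that
$$\sup_M\frac{{\sf E}\|M-QQ^TM\|_F^2}{\tau_k^2}\ge\frac{n-\ell}{n-k}\Big(1+\frac k{p-1}\Big).\tag{2.4}$$
This is the benchmark for our bounds.

## 3 Randomized SVD with a normed test matrix

**Algorithm 1.** Given $M$, a target rank $k\ge1$ and $\ell=k+p\le n$ with $p\ge1$:

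1. Draw a normed Gaussian matrix $\Omega\in\mathbb R^{n\times\ell}$.
2. Compute an orthonormal basis $Q$ for the range of $M\Omega$.
3. Compute a best rank-$k$ approximation $(Q^TM)_k$ of $Q^TM$, and return $\widehat M_k=Q(Q^TM)_k$.

**Remark 3.1.** For $\Omega=\Upsilon_{\bf\Omega}$, forming $M\Omega$ amounts to one quaternion matrix product. The bilinear algorithm in [11] evaluates it with eight real block products instead of sixteen.

The following deterministic bound is standard [2, 10].

**Lemma 3.2.** *Let $\Omega_i=V_i^T\Omega$. If $\Omega_1$ has full row rank, then*
$$\|M-\widehat M_k\|_F^2\le\tau_k^2+\sum_{j>k}\sigma_j^2\,\|(\Omega^TV_1)^\dagger\Omega^Tv_j\|^2,\tag{3.1}$$
$$\|M-QQ^TM\|\le\sigma_{k+1}+\|\Sigma_2\Omega_2\|\,\|\Omega_1^\dagger\|.\tag{3.2}$$

*Proof.* The matrix $Z=M\Omega\Omega_1^\dagger V_1^T$ has rank at most $k$, and its range lies in that of $Q$. Among such matrices, $\widehat M_k$ is closest to $M$ in the Frobenius norm. Both bounds now follow from $M-Z=U_2\Sigma_2(V_2^T-\Omega_2\Omega_1^\dagger V_1^T)$. ∎

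## 4 Error analysis

We state the results in Section 4.1, develop the statistical estimates in Section 4.2, and complete the proofs in Section 4.3.

### 4.1 Main results

Put $\delta_r=r^{-1/40}\log r$. All constants below are independent of the covariance of the test matrix, of $M$, and of the dimensions $m,n$.

**Theorem 4.1 (Singular values).** *Let $G$ be a normed $r\times s$ Gaussian matrix with $r\ge s$ and $r\ge2$. For $t\ge0$, each of the inequalities*
$$\sigma_{\max}(G)\le\sqrt r+\sqrt s+c\delta_r\sqrt r+t,\qquad\sigma_{\min}(G)\ge\sqrt r-\sqrt s-c\delta_r\sqrt r-t$$
*fails with probability at most $e^{-t^2/2}$.*

*Along any sequence of such matrices with $r\to\infty$ and $s/r\to y\in(0,1]$, the empirical spectral distribution of $G^TG/r$ converges in probability to the Marchenko–Pastur law with ratio $y$.*

**Theorem 4.2 (Average Frobenius error).** *For every $\varepsilon>0$ there is $\ell_\varepsilon$ such that, if $p\ge\varepsilon k$ and $\ell\ge\ell_\varepsilon$, then Algorithm 1 satisfies*
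$${\sf E}\|M-\widehat M_k\|_F^2\le\Big(1+(1+c_\varepsilon\delta_\ell)\frac kp\Big)\tau_k^2 .$$

**Theorem 4.3 (Spectral error).** *Under the hypotheses of Theorem 4.2,*
$${\sf E}\|M-QQ^TM\|\le\sigma_{k+1}+(1+c_\varepsilon\delta_\ell)\frac{\tau_k+4\sqrt\ell\,\sigma_{k+1}}{\sqrt\ell-\sqrt k}.$$
*For all $k,p\ge1$ and all $t\ge0$ for which the denominator below is positive,*
$$\|M-QQ^TM\|\le\sigma_{k+1}+\frac{\tau_k+(4\sqrt\ell+t)\sigma_{k+1}}{\sqrt\ell-\sqrt k-c\delta_\ell\sqrt\ell-t}$$
*with probability at least $1-2e^{-t^2/2}$.*

**Theorem 4.4 (The real counterpart, with small oversampling).** *Let $\Omega=\Upsilon_{\bf\Omega}$ for a quaternion Gaussian matrix ${\bf\Omega}$. For every real $M$, every $k\ge1$ and every $p\ge4$,*
$${\sf E}\|M-\widehat M_k\|_F^2\le(1+\varphi^2)\tau_k^2,\qquad\varphi=\frac{1+\sqrt{(k(p+3)+1)/(p-2)}}{\sqrt{p+4}-2-(p-2)^{-1/2}}.$$
*In particular, $\varphi^2\le ck/p$, and $\varphi^2=(k/p)\big(1+O(k^{-1/2}+p^{-1/2})\big)$.*

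By (2.4) with $n\to\infty$, the coefficient $k/p$ in Theorem 4.2 cannot be improved by any choice of test matrix. Thus all normed Gaussian matrices are asymptotically minimax optimal.

The coefficient of $\tau_k$ in Theorem 4.3 agrees with the sharp one found by Witten and Candès [18] for independent entries. For compressions of $\Upsilon_{\bf\Omega}$, where $\|C\|\le4$, an estimate like Theorem 4.1 also follows from [1]. The point of Theorem 4.1 is that no bound on $\|C\|$ is assumed.

### 4.2 Statistical analysis of normed Gaussian matrices

By Wick's formula and (2.1),
$${\sf E}\,{\rm tr}(G^TG)^2=rs(r+s+2)-{\rm tr}\,C^2.$$
For $r=s$, the second Marchenko–Pastur moment therefore requires ${\rm tr}\,C^2=o(r^3)$, whereas (2.3) gives only ${\rm tr}\,C^2\le r^3$. The next lemma supplies the missing gain.

**Lemma 4.5.** *The covariance of every normed $r\times s$ Gaussian matrix satisfies ${\rm tr}\,C^2\le7(rs)^{7/5}$.*

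*Proof.* Put $\vartheta={\rm tr}\,C^2/(rs)$ and $L=C^{1/2}$, and let $G^{(1)},G^{(2)},G^{(3)}$ be independent copies of $G$. Define two families of tensors by
$$\xi_j(a_1,i_2,a_3)=L_{a_1j,\,a_3i_2},\qquad\psi_b(i_1,a_2,i_3)=L_{a_2i_1,\,bi_3}.$$
Define two random $r\times s$ matrices by
$$F_{bj}=\sum\xi_j(a_1,i_2,a_3)\,\psi_b(i_1,a_2,i_3)\,G^{(1)}_{a_1i_1}G^{(2)}_{a_2i_2}G^{(3)}_{a_3i_3},\qquad Z=G^{(3)}G^{(2)T}G^{(1)}.$$
By (2.2), ${\sf E}\|Z\|_F^2=(rs)^2$. We show that $F$ is small but strongly correlated with $Z$.

*Step 1: the size of $F$.* Let $\Theta=\sum_{b,j}(\xi_j\otimes\psi_b)(\xi_j\otimes\psi_b)^T$, acting on $(\mathbb R^{r\times s})^{\otimes3}$. Then ${\sf E}\|F\|_F^2=\langle C\otimes C\otimes C,\Theta\rangle$.

Contracting $L$ with itself over any three indices gives $sI_r$ or $rI_s$, since $\sum_iC_{ai,bi}=s\delta_{ab}$ and $\sum_aC_{ai,aj}=r\delta_{ij}$. Hence the partial trace of $\Theta$ over any two of the three factors is $rs\,I$, and ${\rm tr}\,\Theta=(rs)^2$.

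Write $C=I+R$, and let $R_1,R_2,R_3$ denote $R$ acting on the three factors. By (2.1) and the symmetry of $R$, the entry $R_{ai,bj}$ changes sign when $a,b$ are exchanged, and also when $i,j$ are exchanged. Transposing only the indices $a_1,i_2,a_3$ leaves $\Theta$ unchanged, because $\sum_j\xi_j\xi_j^T$ is symmetric. The same operation changes the sign of each $R_h$. So the terms of odd degree in $R$ vanish, including $R_1R_2R_3$.

Since $\Theta$ is positive semidefinite, each of the three terms of degree two satisfies
$$|\langle R_hR_{h'},\Theta\rangle|\le\langle R_h^2,\Theta\rangle^{1/2}\langle R_{h'}^2,\Theta\rangle^{1/2}=rs\,{\rm tr}R^2=(rs)^2(\vartheta-1).$$
Consequently,
$${\sf E}\|F\|_F^2\le3\vartheta(rs)^2.\tag{4.1}$$

*Step 2: the correlation.* Summing over all indices,
$${\sf E}\langle F,Z\rangle=\sum L_{a_1j,a_3i_2}\,L_{a_2i_1,bi_3}\,C_{a_1i_1,aj}\,C_{a_2i_2,ai}\,C_{a_3i_3,bi}.$$
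Put $H=L(C-2I)=-LC^\Gamma$ and $U=H^\Gamma$, both of which are symmetric. Summing first over $(a_1,j)$ and $(b,i_3)$ gives
$${\sf E}\langle F,Z\rangle=\sum H_{a_3i_2,ai_1}\,H_{a_2i_1,a_3i}\,C_{a_2i_2,ai}={\rm tr}(UC^\Gamma U)=2\|H\|_F^2-{\rm tr}(UCU).$$
Let $\zeta={\rm tr}\big(L(C-2I)^2\big)/(rs)$. Then ${\rm tr}(CU)={\rm tr}(C^\Gamma H)=-rs\,\zeta$. The Cauchy–Schwarz inequality gives
$${\rm tr}(UCU)\ge\frac{({\rm tr}\,CU)^2}{{\rm tr}\,C}=rs\,\zeta^2.$$
By (2.3), $\|H\|_F^2\le\|L\|\,rs\,\zeta\le(rs)^{5/4}\zeta$. Comparing ${\sf E}\langle F,Z\rangle$ with (4.1) and ${\sf E}\|Z\|_F^2=(rs)^2$, we obtain
$$\zeta\big(\zeta-2(rs)^{1/4}\big)\le rs\sqrt{3\vartheta}.\tag{4.2}$$

*Step 3: conclusion.* Give each positive eigenvalue $\lambda$ of $C$ the weight $\lambda/(rs)$. These weights sum to one. Under them, $\lambda$ has mean $\vartheta$, and the convex function $\lambda^{-1/2}(\lambda-2)^2$ has mean $\zeta$. We may assume $\vartheta\ge4$, and then Jensen's inequality gives $\zeta\ge\vartheta^{3/2}/4$.

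If $\zeta\le4(rs)^{1/4}$, it follows that $\vartheta\le7(rs)^{1/6}$. Otherwise (4.2) gives $\vartheta^3/32\le rs\sqrt{3\vartheta}$, so $\vartheta\le5(rs)^{2/5}$. ∎

**Remark.** Partial transposition was used to control tensor powers of quantum channels by Montanaro [15]. Since ${\rm rank}\,C\ge({\rm tr}\,C)^2/{\rm tr}\,C^2$, the lemma also shows that a normed matrix involves at least $(rs)^{3/5}/7$ independent variables. For $r=s$, this is the order proved by Hrubeš, Wigderson and Yehudayoff [12] for sum-of-squares formulas with integer coefficients. We use the lemma only as a tool and make no claim that its exponent is the best possible.

**Corollary 4.6.** *Let $G=\sum_tg_tK_t$ be normed of size $r\times s$ with $r\ge s$, and put $\omega=3r^{19/10}$. For all unit vectors $u,v$,*
$$\Big\|\sum_t(K_tv)\otimes K_t\Big\|_F^2\le\omega,\qquad\Big\|\sum_t(K_t^Tu)\otimes K_t\Big\|_F^2\le\omega.$$

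*Proof.* It suffices to treat real vectors. Let $W$ be the map $x\mapsto xv^T$ on $\mathbb R^r$. The first quantity equals ${\rm tr}P$, where $P=CWW^TC$. Since $W^TCW=I_r$, we have $0\preceq P\preceq C$. Also ${\rm rank}\,P\le r$. Therefore $({\rm tr}P)^2\le r\,{\rm tr}\,C^2\le7r^{19/5}$. The second bound is proved in the same way. ∎

We next compare resolvents. The interpolation scheme is adapted from Tropp [17] and from [1], with Corollary 4.6 taking the place of a bound on $\|C\|$.

For $G$ as in Corollary 4.6, a real number $\mu$ and ${\rm Im}\,z>0$, set
$$\mathcal D(G)=\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\qquad A=\begin{bmatrix}\mu I_r&0\\0&-\mu I_s\end{bmatrix},\qquad T(G)=(z-A-\mathcal D(G))^{-1}.$$
Let $G_0$ have independent $N(0,1)$ entries and be independent of $G$. Put $G_\theta=\sqrt\theta\,G+\sqrt{1-\theta}\,G_0$.

**Lemma 4.7.** *If $h(G)$ is a product of $j$ factors, each equal to $T(G)$ or $T(G)^*$, then*
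$$\Big|\frac{d}{d\theta}{\sf E}\,{\rm tr}\,h(G_\theta)\Big|\le5j^4\omega\;{\sf E}\,{\rm tr}\,|T(G_\theta)|^{j+4}.$$

*Proof.* By Gaussian interpolation, the derivative is half the expected difference between the second derivatives of ${\rm tr}\,h$ at $G_\theta$ in two directions. The directions are independent copies of $G$ and of $G_0$.

The second derivative in a direction $G'$ is a sum of $j(j+1)$ terms ${\rm tr}(\mathcal D(G')M_1\mathcal D(G')M_2)$. Here $M_1,M_2$ are products of $j_1,j_2$ resolvents, with $j_1+j_2=j+2$, and they are complex symmetric. By (2.2), their diagonal blocks contribute equally in the two directions. If $Y_i$ is the upper right block of $M_i$, each term therefore contributes
$${\sf E}\langle Y_1,(I-C)Y_2\rangle.\tag{4.3}$$

Conjugation by ${\rm diag}(I_r,-I_s)$ shows that $Y_i$ is an odd function of $G_\theta$, so ${\sf E}Y_i=0$. We use the covariance formula
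$${\rm Cov}(f_1(g),f_2(g))=\int_0^1{\sf E}\big\langle\nabla f_1(g),\nabla f_2(xg+\sqrt{1-x^2}\,\tilde g)\big\rangle\,dx,$$
where $\tilde g$ is an independent copy of $g$. Apply it to each summand of $\langle Y_1,CY_2\rangle=\sum_t\langle Y_1,K_t\rangle\langle Y_2,K_t\rangle$, noting that $\langle Y_i,K_t\rangle=\frac12{\rm tr}(\mathcal D(K_t)M_i)$. The result is one quarter of a sum of $j_1j_2$ averages of expressions
$$\Lambda(N_1,N_2,N_3,N_4)=\sum_{t,t'}{\rm tr}(A_tN_1A'_{t'}N_2)\,{\rm tr}(A_tN_3A'_{t'}N_4).$$
Here $A_t=\mathcal D(K_t)$, and the $A'_{t'}$ are defined likewise from the normed matrix $G_\theta$. Each $N_i$ is a product of $n_i$ resolvents evaluated at a matrix with the law of $G_\theta$, and $\sum_in_i=j+4$.

Suppose first that $N_1=uv^T$ with complex unit vectors $u,v$. Then $\Lambda$ is the pairing of $\sum_t(A_tu)\otimes A_t$ and $\sum_{t'}(A'_{t'}v)\otimes A'_{t'}$, after $N_2,N_3,N_4$ have acted on the three indices. Each of these tensors has squared norm at most $2\omega$, by Corollary 4.6. Writing $\|\cdot\|_{S_q}$ for the Schatten norms, we conclude that
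$$|\Lambda|\le2\omega\,\|N_1\|_{S_1}\|N_2\|\|N_3\|\|N_4\|$$
for arbitrary matrices. By symmetry, the trace norm may be placed on any argument.

Multilinear complex interpolation of Schatten classes ([3], used in this way in [1]) now gives $|\Lambda|\le2\omega\prod_i\|N_i\|_{S_{q_i}}$ whenever $\sum_i1/q_i=1$. Taking $q_i=(j+4)/n_i$ and applying Hölder's inequality yields
$${\sf E}|\Lambda|\le2\omega\,{\sf E}\,{\rm tr}|T(G_\theta)|^{j+4}.$$
The identity term in (4.3) is treated in the same way, since $I$ is the covariance of $G_0$. The total constant is at most $j(j+1)(j+2)^2\omega/4\le5j^4\omega$. ∎

The next lemma uses only the law of $Gv$ for a fixed $v$, together with concentration.

**Lemma 4.8.** *(i) If $\Omega$ is normed of size $n\times\ell$ with $\ell\ge2$, and $S$ is fixed, then*
$${\sf P}\big\{\|S\Omega\|>\|S\|_F+(2\sqrt{3\ell}+t)\|S\|\big\}\le e^{-t^2/2}.$$

*(ii) If $G$ is normed of size $\ell\times k$ with $p=\ell-k\ge1$, then $G$ has full column rank almost surely, and ${\sf E}\|G^\dagger\|^q<\infty$ for $0<q<p$. If $p\ge2$ and $0<q\le p/4$, then*
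$$({\sf E}\|G^\dagger\|^q)^{1/q}\le c^{\ell/p}/\sqrt\ell.$$

*Proof.* (i) For a unit vector $u$, the inequality of Laurent and Massart [13] gives
$$\big|\|S\Omega u\|^2-\|S\|_F^2\big|\le2\|S\|\|S\|_F\sqrt x+2\|S\|^2x$$
with probability at least $1-2e^{-x}$. Take $x=3\ell$ and a $1/4$-net of size at most $9^\ell$. Passing from the net to the sphere doubles the right side. Thus the median of $\|S\Omega\|$ is at most $\|S\|_F+2\sqrt{3\ell}\|S\|$, and concentration finishes the proof.

(ii) Let $\sigma=\sigma_{\min}(G)$. A spherical cap of radius $x\le1$ in $\mathbb R^k$ has normalized measure at least $(x/3)^k$. On the cap of radius $\sigma/\|G\|$ about the last right singular vector, $\|Gv\|\le2\sigma$. For $0<q<p$, it follows that
$$\int\|Gv\|^{-k-q}\,dv\ge2^{-k-q}3^{-k}\sigma^{-q}\|G\|^{-k}.$$
Shrinking caps show that the integral is infinite when $\sigma=0$. Its expectation is ${\sf E}\chi_\ell^{-k-q}<\infty$. This proves the rank assertion, and Hölder's inequality gives finiteness of the moments.

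For $q=p/2\ge1$, the bound ${\sf P}\{\chi_\ell\le x\sqrt\ell\}\le(\sqrt e\,x)^\ell$ gives ${\sf E}\chi_\ell^{-k-q}\le c^\ell\ell^{-(k+q)/2}$. Part (i), applied to $G^T$, gives ${\sf E}\|G\|^k\le(c\sqrt\ell)^k$. The Cauchy–Schwarz inequality then yields ${\sf E}\sigma^{-p/4}\le c^\ell\ell^{-p/8}$. ∎

It remains to estimate the terms in (3.1). Let $B=[G\ \ y]$ be normed of size $\ell\times(k+1)$, with covariance $C$, and put
$$X=G(G^TG)^{-1},\qquad x=X^Ty=G^\dagger y,\qquad w=y-Gx.$$
When necessary, we append a zero column to $X$ and a zero entry to $x$. Let $e$ be the last coordinate vector of $\mathbb R^{k+1}$ and $z=e-x$, so that $w=Bz$. Define
$$\begin{aligned}\nu&={\sf E}\|x\|^2,&\rho&={\sf E}\|w\|^2,&\kappa&={\sf E}\|w\|^2\|X\|_F^2,\\\alpha&={\sf E}\langle X,we^T\rangle_C,&\beta&={\sf E}\langle X,wx^T\rangle_C,&\gamma&={\sf E}\|w\|^2\|X\|_C^2.\end{aligned}$$
The following identities are in the spirit of the Stein–Haff identity for Wishart matrices [9].

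**Lemma 4.9.** *If $p\ge3$, then*
$$\rho=p+\alpha,\qquad p\nu=\kappa-\alpha+2\beta,\qquad k\rho=(p-2)\kappa+\gamma+2\alpha-2\beta.\tag{4.4}$$
*Consequently,*
$$(p-2)\sqrt\nu\le\sqrt\gamma+\big(kp+\ell\sqrt\gamma\big)^{1/2}.\tag{4.5}$$

*Proof.* Let $B'=[G'\ \ y']$ be an independent copy of $B$, and let $d$ denote differentiation in the direction $B'$. Gaussian integration by parts reads
$${\sf E}\langle B,\Phi(B)\rangle={\sf E}\langle B',d\Phi\rangle.$$
We apply it to $\Phi=we^T$, $wx^T$ and $\|w\|^2X$.

To justify this, write $\sigma=\sigma_{\min}(G)$ and multiply $\Phi$ by the Lipschitz cutoff $\min\{1,(\sigma/t-1)_+\}$. Both $\|\Phi\|/\sigma$ and the gradient of $\Phi$ are bounded by a polynomial in $\|B\|$ times $1+\sigma^{-2}$. This bound is integrable by Lemma 4.8(ii), so we may let $t\to0$.

With $W=G^TG$ and $\Pi=I-GX^T$, we have ${\rm tr}\,\Pi=p$, $X^Tw=0$, ${\rm tr}\,W^{-1}=\|X\|_F^2$, and
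$$\begin{aligned}dX&=\Pi G'W^{-1}-XG'^TX,&dx&=X^TB'z+W^{-1}G'^Tw,\\dw&=\Pi B'z-XG'^Tw,&d\|w\|^2&=2w^TB'z.\end{aligned}$$
For the three choices of $\Phi$, the quantity $\langle B,\Phi\rangle$ equals $\|w\|^2$, $0$ and $k\|w\|^2$. By (2.2), the corresponding averages of $\langle B',d\Phi\rangle$ over $B'$ are
$$\begin{gathered}p+\langle X,we^T\rangle_C,\\-p\|x\|^2+\langle X,wx^T\rangle_C-\langle X,wz^T\rangle_C+\|w\|^2\|X\|_F^2,\\\|w\|^2\big((p-2)\|X\|_F^2+\|X\|_C^2\big)+2\langle X,wz^T\rangle_C.\end{gathered}$$
Taking expectations proves (4.4).

Eliminating $\rho$ and $\kappa$ gives
$$p(p-2)\nu=kp+(k-p)\alpha-\gamma+2(p-1)\beta.$$
By (2.3), $|\alpha|\le\sqrt\gamma$ and $|\beta|\le\sqrt{\gamma\nu}$. Hence
$$\big((p-1)\sqrt\nu-\sqrt\gamma\big)^2\le\nu+kp+\ell\sqrt\gamma,$$
which implies (4.5). ∎

### 4.3 Proofs of Theorems 4.1–4.4

**Proof of Theorem 4.1.** Put
$$d=r+s,\qquad q=\lceil2\log d\rceil+3,\qquad\eta=3q\,\omega^{1/4},\qquad\mu=10\eta.$$
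The eigenvalues of $A+\mathcal D(G)$ are the numbers $\pm(\sigma_i(G)^2+\mu^2)^{1/2}$, together with $r-s$ copies of $\mu$. Let
$$\mathcal I=[\sqrt r-\sqrt s,\ \sqrt r+\sqrt s],\qquad\mathcal S=\{\mu\}\cup\{\pm(\sigma^2+\mu^2)^{1/2}:\sigma\in\mathcal I\}.$$
The singular values of $G_0$ all lie within $t$ of $\mathcal I$ with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13]. Take $t=4\eta$, and let $z=\lambda+i\eta$ with $\lambda$ real and ${\rm dist}(\lambda,\mathcal S)\ge8\eta$. Then
$${\sf E}\,{\rm tr}|T(G_0)|^{2q}\le d\big((4\eta)^{-2q}+2e^{-8\eta^2}\eta^{-2q}\big)\le3d(4\eta)^{-2q}.$$
Apply Lemma 4.7 with $j=2q$, and use $\|T\|\le1/\eta$. The logarithmic derivative of ${\sf E}\,{\rm tr}|T(G_\theta)|^{2q}$ is at most $80q^4\omega/\eta^4\le1$. Thus
$${\sf E}\,{\rm tr}|T(G)|^{2q}\le3ed(4\eta)^{-2q}.$$
An eigenvalue within $\eta$ of $\lambda$ forces ${\rm tr}|T(G)|^{2q}\ge(2\eta^2)^{-q}$. By Markov's inequality, this event has probability at most $3ed\,8^{-q}\le d^{-3}/50$.

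Take a union bound over the admissible $\lambda\in\eta\mathbb Z$ with $|\lambda|\le3d+11\eta$, of which there are at most $d+23$. Also, ${\sf P}\{\|G\|>3d\}\le1/36$, because ${\sf E}\|G\|_F^2=rs$. With probability greater than $1/2$, all eigenvalues of $A+\mathcal D(G)$ are therefore within $9\eta$ of $\mathcal S$.

On this event, each eigenvalue $-(\sigma_i(G)^2+\mu^2)^{1/2}\le-10\eta$ is within $9\eta$ of the negative part of $\mathcal S$. Since $0\le(\sigma^2+\mu^2)^{1/2}-\sigma\le\mu$, every $\sigma_i(G)$ is within $19\eta$ of $\mathcal I$. The same is then true of the medians of $\sigma_{\min}$ and $\sigma_{\max}$. As $19\eta\le c\delta_r\sqrt r$, concentration gives the two inequalities.

For the limit law, take $\mu=0$, $j=1$ and $z=\sqrt r\,z_0$, with $z_0$ fixed in the upper half-plane. Lemma 4.7 gives
$$\frac{\sqrt r}d\,\big|{\sf E}\,{\rm tr}\,T(G)-{\sf E}\,{\rm tr}\,T(G_0)\big|\le\frac{5\omega}{r^2({\rm Im}\,z_0)^5}\to0.$$
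The Gaussian Poincaré inequality and (2.3) give
$${\rm Var}({\rm tr}\,T(G))\le4\|C\|\,{\sf E}\|T(G)^2\|_F^2=O(1).$$
So the Stieltjes transforms of the spectral distributions of $\mathcal D(G)/\sqrt r$ and $\mathcal D(G_0)/\sqrt r$ have the same limit in probability. The assertion follows from the Marchenko–Pastur theorem for $G_0$. ∎

**Proof of Theorem 4.2.** For $j>k$, the matrix $B=\Omega^T[V_1\ \ v_j]$ is normed. By (3.1), it suffices to prove $\nu\le(1+c_\varepsilon\delta_\ell)k/p$ in the notation of Lemma 4.9. We have $\ell/p\le1+1/\varepsilon$, so Lemma 4.8(ii) gives, for large $\ell$,
$$({\sf E}\|G^\dagger\|^8)^{1/8}\le c_\varepsilon/\sqrt\ell.\tag{4.6}$$

*Case 1: $k\ge\ell^{7/8}$.* Write $G=\sum_tg_tK_t$, with covariance $C_G$. The matrix $X$ is odd in $G$. Its derivative $D$ has norm at most $2\|G^\dagger\|^2$ as an operator for the Frobenius norm. Apply the Poincaré inequality to each $\langle X,K_t\rangle$, using the cutoff from Lemma 4.9. This gives
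$${\sf E}\|X\|_C^2\le{\sf E}\sum_{t,t'}\langle K_t,DK_{t'}\rangle^2={\sf E}\,{\rm tr}(C_GDC_GD^T)\le4\,{\sf E}\|G^\dagger\|^4\,{\rm tr}\,C_G^2.$$
By Lemma 4.5 and (4.6), the right side is at most $c_\varepsilon\ell^{-3/5}k^{7/5}$.

Now use $\|w\|^2\le2\ell+(\|y\|^2-2\ell)_+$. The second summand has an exponentially small second moment, and $\|X\|_C^2\le k^2\|G^\dagger\|^2$. Hence
$$\gamma\le c_\varepsilon\ell^{2/5}k^{7/5}.$$
It follows that $\sqrt{\gamma/(kp)}\le c_\varepsilon\ell^{-1/10}$ and $\ell\sqrt\gamma/(kp)\le c_\varepsilon\ell^{-1/16}$. Substitution in (4.5) gives $\nu\le(1+c_\varepsilon\ell^{-1/16})k/p$.

*Case 2: $k<\ell^{7/8}$.* For a column $g$ of $G$, the matrix ${\sf E}\,gy^T$ is skew-symmetric by (2.1). Wick's formula gives ${\sf E}(g^Ty)^2=\ell-\|{\sf E}\,gy^T\|_F^2$, so ${\sf E}\|G^Ty\|^2\le\ell k$.

By Theorem 4.1, $\sigma_{\min}(G)\ge(1-c\delta_\ell)\sqrt\ell$ outside an event of probability at most $\exp(-\ell^{19/20}/2)$. Outside this event, use $\|x\|\le\|G^\dagger\|^2\|G^Ty\|$. On the event, use $\|x\|\le\|G^\dagger\|\|y\|$, Hölder's inequality and (4.6). Together these give $\nu\le(1+c_\varepsilon\delta_\ell)k/\ell$, which is sufficient. ∎

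**Proof of Theorem 4.3.** Apply Lemma 4.8(i) with $S=\Sigma_2V_2^T$, and apply Theorem 4.1 to $\Omega_1^T$. The deviation bound follows from (3.2) and a union bound.

For $\ell\ge8$, Lemma 4.8(i) also gives
$$({\sf E}\|\Sigma_2\Omega_2\|^2)^{1/2}\le\tau_k+4\sqrt\ell\,\sigma_{k+1}.$$
When $p\ge\varepsilon k$, the ratio $\sqrt\ell/(\sqrt\ell-\sqrt k)$ is at most $c_\varepsilon$. Theorem 4.1 with $t=\ell^{19/40}$, together with (4.6) on the exceptional event, then gives
$$({\sf E}\|\Omega_1^\dagger\|^2)^{1/2}\le\frac{1+c_\varepsilon\delta_\ell}{\sqrt\ell-\sqrt k}.$$
The average bound follows from (3.2) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.4.** Again let $B=\Omega^T[V_1\ \ v_j]$. We show that $\sqrt\nu\le\varphi$, using two special properties of the real counterpart.

First, the coefficient matrices of $\Upsilon_{\bf\Omega}$ are mutually orthogonal, with squared Frobenius norm $4$. Its covariance therefore has norm $4$, and the compression $C$ satisfies $\|C\|\le4$.

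Second, write $v_j={\bf v}_{\rm c}$. By unitary invariance, $y=({\bf\Omega}^*{\bf v})_{\rm c}$ is independent of the family of all ${\bf\Omega}^*{\bf f}$ with ${\bf v}^*{\bf f}=0$. For ${\bf f}_{\rm c}$ in the range of $V_1$, the real part of ${\bf v}^*{\bf f}$ already vanishes, so only three real conditions remain. The range of $G$ thus contains a subspace of dimension at least $k-3$ that is independent of $y$. Hence $\rho\le p+3$.

By (2.3),
$$\|w\|^2\|X\|_C^2+2\langle X,wz^T\rangle_C\ge-\|z\|^2=-1-\|x\|^2.$$
The third identity in (4.4) therefore gives
$$(p-2)\kappa\le k(p+3)+1+\nu.\tag{4.7}$$
The second identity, with $\|X\|_C\le2\|X\|_F$, gives
$$p\nu=\kappa+{\sf E}\langle X,w(2x-e)^T\rangle_C\le\kappa+2\sqrt\kappa\,(1+2\sqrt\nu).$$
Adding $4\nu$ to both sides yields $(p+4)\nu\le(\sqrt\kappa+2\sqrt\nu+1)^2$. Take square roots and substitute (4.7) to obtain
$$\Big(\sqrt{p+4}-2-\frac1{\sqrt{p-2}}\Big)\sqrt\nu\le1+\sqrt{\frac{k(p+3)+1}{p-2}}.$$
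The coefficient on the left is positive for $p\ge4$, so (3.1) completes the proof. ∎

## 5 Examples

**Example 5.1 (Covariance of maximal norm).** Let $G=gI_n+G_{\rm sk}$. Here $g\sim N(0,1)$ is independent of $G_{\rm sk}$, which is skew-symmetric with independent $N(0,1)$ entries above the diagonal. Lagrange's identity
$$(u^Tv)^2+\sum_{a<b}(u_av_b-u_bv_a)^2=\|u\|^2\|v\|^2$$
shows that $G$ is normed. The identity matrix is an eigenvector of $C$ with eigenvalue $n$, so the bound on $\|C\|$ in (2.3) is attained. This is why Lemma 4.5 controls ${\rm tr}\,C^2$ rather than $\|C\|$.

**Example 5.2 (The independent formula is not an upper bound).** For independent entries, $\nu=k/(p-1)$ exactly. Now take $\Omega=\Upsilon_{\bf\Omega}$, $k\ge4$ and $p\ge2$. Let $v_j=({\bf e}_1)_{\rm c}$, and let the columns of $V_1$ represent
$${\bf e}_1{\bf i},\quad{\bf e}_1{\bf j},\quad{\bf e}_1{\bf k},\quad{\bf e}_2,\ \dots,\ {\bf e}_{k-2}.$$
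The first three columns of $G$ and the vector $y$ are mutually orthogonal and have equal lengths. The remaining $k-3$ columns are independent standard Gaussian vectors, independent of $y$.

Condition on $y$, and project out the first three columns. The last $k-3$ coordinates $x_0$ of $x$ then solve a standard Gaussian least squares problem in dimension $\ell-3$, so
$${\sf E}\big[\|x_0\|^2\mid y\big]=\frac{\|y\|^2(k-3)}{(\ell-3)(p-1)}.$$
Given $y$ and $x_0$, each of the first three coordinates has second moment $\|x_0\|^2/\|y\|^2$. Therefore
$$\nu=\frac{\ell+3}{\ell-3}\cdot\frac{k-3}{p-1}.$$
This exceeds $k/(p-1)$ exactly when $k>p+3$. The terms in (3.1) can thus be slightly larger or slightly smaller than in the independent case, and no termwise comparison holds.

## 6 Conclusion

The real counterpart of a quaternion Gaussian matrix is an asymptotically optimal test matrix for arbitrary real inputs. The reason is not special to quaternions. Every Gaussian matrix with standard bilinear forms has the Marchenko–Pastur spectrum and no outlying singular values, and it attains the minimax Frobenius error constant when $p\ge\varepsilon k$.

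Two points remain open. We do not know whether the factor $1+O(k/p)$, proved for the real counterpart for all $p\ge4$, holds for every normed matrix when $p=o(k)$. We also do not know the best convergence rate: $\delta_\ell$ decays slowly and is unlikely to be sharp.
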